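# A short proof of the nerve theorems for fixed points of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network is a recurrent network determined by a directed graph. When the graph has a rigid directional cover, the nerve of the cover restricts which neurons can be active at a fixed point. Egas Santander et al. gave three theorems of this kind: for nerves with a DAG decomposition, for acyclic nerves, and for nerves that are cycles. Here we deduce all three from one short lemma, valid for every rigid directional cover. It implies that at a fixed point, each active component is a sink of the nerve or has an active predecessor. The DAG decomposition theorem, including its conclusion about graphical domination, follows from a single application of the lemma, with no induction. All facts about fixed points that we use are derived directly from the network equations.

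## 1 Introduction

Let $G$ be a finite simple directed graph with vertex set $V_G$. Its *combinatorial threshold-linear network* (CTLN), introduced in [6], is the system

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j\in V_G}W_{ij}x_j+\theta\Big]_+,\qquad i\in V_G,\tag{1}$$

where $[y]_+=\max\{0,y\}$ and

$$W_{ij}=\begin{cases}0&\text{if } i=j,\\ -1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{otherwise.}\end{cases}\tag{2}$$

The parameters $\theta>0$, $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$ are fixed throughout. The *support* of a fixed point $x$ is $\{i\mid x_i>0\}$, and $\operatorname{FP}(G)$ denotes the set of all such supports.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto [1] study $\operatorname{FP}(G)$ by partitioning $V_G$ into components $\nu_1,\dots,\nu_n$. Any two components joined by an edge must induce a *directional graph*, in which graphical domination keeps the fixed points out of one of the two. Together with a condition on back edges, this defines a *rigid directional cover*. Its *nerve* $\mathcal N$ has one vertex per component, and its edges record the directions. We write $\pi:V_G\to V_{\mathcal N}$ for the quotient map.

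The main theorem of [1] says that a nontrivial DAG decomposition $(\mathcal W,\mathcal T)$ of $\mathcal N$ makes $G$ directional, with direction $\pi^{-1}(\mathcal W)\to\pi^{-1}(\mathcal T)$. The proof in [1], which is the only one we know of, first treats a proper source of $\mathcal N$ and then inducts on $|\mathcal W|$. At each step it restricts the cover to a subgraph, identifies the new nerve, and composes two directional decompositions. Two companion theorems, for acyclic and cyclic nerves, rely on further results from [2] and [3].

The goal of this paper is a direct proof. We fix a candidate support $\sigma$ first, and only then choose a vertex of the nerve. That vertex need not be a source of $\mathcal N$. It suffices that it is not a sink and receives no edge from $\pi(\sigma)$ (Lemma 4.5). The graph, the cover and the nerve therefore never change, and the same lemma handles cyclic nerves. The table shows what this saves.

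| Ingredient in [1] | Here |
|---|---|
| Restricting and extending domination (Lemma 4.10) | read off from formula (3) |
| Proper sources of the nerve (Lemma 4.11) | special case of Lemma 4.5 |
| Composing directional decompositions (Lemma 4.12) | not needed |
| Restricting covers and nerves (Lemma 4.13) | not needed |
| Induction on the size of $\mathcal W$ | not needed |
| Supports of directional cycles, quoted from [3] | Lemma 4.5 again |
| Disjoint unions and simply-added partitions, quoted from [2, 3] | one rescaling (Lemma 2.3) |

The three theorems are not new, and the argument builds on earlier ideas. Graphical domination and the rule excluding sources from supports are due to Curto, Geneson and Morrison [2]. Carrying a domination relation from a covering graph to $G$ is the central idea of [1]. That paper also chooses a first vertex of $\sigma$ when $G$ itself has a DAG decomposition [1, Lemma 3.2]. Parmelee, Londono Alvarez, Curto and Morrison [3] treat cyclic nerves, and as we recall it their proof uses domination to pass from an active component to its predecessor. Our contribution is to formulate this step for arbitrary nerves and to observe that it replaces the inductive part of [1]. A related approach, which we also cite from memory, is Curto's reduction of a graph by successive deletion of dominated vertices [5]. We do not use it.

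Section 2 proves the two facts about fixed points that we need, and Section 3 recalls directional graphs. Section 4 states the nerve theorems and then proves them. Section 5 gives two further uses of the argument.

## 2 Preliminaries

### 2.1 Graph theory terminology

All graphs are finite, nonempty and directed, with no loops or repeated edges. Bidirectional edges are allowed. We write $G|_\sigma$ for the subgraph induced on $\sigma$, and $\operatorname{In}(j)=\{i\mid i\to j\}$. A *source* has no incoming edges, and a *sink* has no outgoing edges. A *DAG* is a graph without directed cycles. Every DAG has a source and a sink, namely the ends of a longest directed path.

We call $j$ a *relative source* of $\sigma\subseteq V_G$ if $j\in\sigma$, $j$ receives no edge from $\sigma$, and $j$ is not a sink of $G$. The outgoing edges of $j$ need not end in $\sigma$.

### 2.2 Background on fixed points of CTLNs

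A fixed point of (1) is a solution of $x=[Wx+\theta\mathbf 1]_+$. Its support is nonempty because $\theta>0$. We only need domination of vertices that lie in $\sigma$.

**Definition 2.1 (graphical domination [2]).** Let $j\in\sigma\subseteq V_G$ and $k\in V_G$. We write $k>_\sigma j$ if

1. $i\to j$ implies $i\to k$ for all $i\in\sigma\setminus\{j,k\}$,
2. $j\to k$, and
3. $k\not\to j$ if $k\in\sigma$.

Since there are no loops, the implication in condition 1 is vacuous for $i=j$, and for $i=k$ it is condition 3. Hence

$$k>_\sigma j\quad\Longleftrightarrow\quad j\to k\ \text{ and }\ \sigma\cap\operatorname{In}(j)\subseteq\operatorname{In}(k).\tag{3}$$

The next lemma is from [2]. We prove it by comparing two rows of $W-I$, as in [1, Lemma 2.6] and the strong domination of [4].

**Lemma 2.2 (domination).** If $k>_\sigma j$ for some $j\in\sigma$ and $k\in V_G$, then $\sigma\notin\operatorname{FP}(G)$. In particular, a fixed point support has no relative source.

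*Proof.* Put $A=W-I$, and suppose that $x$ is a fixed point with support $\sigma$. Then $(Ax)_v\le-\theta$ for all $v$, with equality for $v\in\sigma$. So $(Ax)_k\le(Ax)_j$.

On the other hand, $A_{kj}=-1+\varepsilon>-1=A_{jj}$. For $i\in\sigma\setminus\{j\}$ we have $A_{ki}\ge A_{ji}$: both equal $-1+\varepsilon$ if $i\to j$, and otherwise $A_{ji}=-1-\delta$ is the smallest possible entry. So $(Ax)_k>(Ax)_j$, a contradiction.

Finally, a relative source $j$ has an edge $j\to k$, and then $k>_\sigma j$ by (3). ∎

Results like the following are obtained in [2] by factoring Cramer determinants. The implication we need follows by rescaling.

**Lemma 2.3 (restriction).** Let $\sigma\in\operatorname{FP}(G)$, and let $\rho\subseteq V_G$ meet $\sigma$. Suppose that each vertex of $\sigma\setminus\rho$ sends edges to all of $\rho$ or to none of $\rho$. Then $\sigma\cap\rho\in\operatorname{FP}(G|_\rho)$.

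*Proof.* Let $x$ be a fixed point with support $\sigma$. The number $\theta'=\theta+\sum_{i\in\sigma\setminus\rho}W_{vi}x_i$ is the same for all $v\in\rho$, and

$$x_v=\Big[\sum_{i\in\rho}W_{vi}x_i+\theta'\Big]_+\qquad\text{for } v\in\rho.$$

One of these $x_v$ is positive and all $W_{vi}\le0$, so $\theta'>0$. Thus $(\theta/\theta')\,x|_\rho$ is a fixed point for $G|_\rho$ with support $\sigma\cap\rho$. ∎

The main theorem uses only the trivial case $\sigma\subseteq\rho$, in which $\theta'=\theta$.

### 2.3 The DAG decomposition

**Definition 2.4 (DAG decomposition [1]).** A *DAG decomposition* of a graph $H$ is a pair $(\mathcal W,\mathcal T)$ of complementary vertex sets such that $H|_{\mathcal W}$ has no directed cycle, every sink of $H$ lies in $\mathcal T$, and no edge goes from $\mathcal T$ to $\mathcal W$. It is *nontrivial* if $\mathcal W\ne\emptyset$.

The set $\mathcal T$ is never empty, since otherwise $H$ would be a DAG without a sink.

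## 3 Directional graphs

**Definition 3.1 (directional graph [1, 3]).** Let $\omega$ and $\tau$ be nonempty complementary subsets of $V_G$. The graph $G$ is *directional with direction* $\omega\to\tau$ if, for every $\sigma\subseteq V_G$ that meets $\omega$, there are $j\in\sigma\cap\omega$ and $k\in V_G$ with $k>_\sigma j$.

In a directional graph, every fixed point support lies in $\tau$ by Lemma 2.2. Lemma 2.3 with $\rho=\tau$ then gives

$$\operatorname{FP}(G)\subseteq\operatorname{FP}(G|_\tau).\tag{4}$$

## 4 Directional covers and nerve theorems

### 4.1 Directional covers and nerves

**Definition 4.1 (directional cover and nerve [1]).** Let $\nu_1,\dots,\nu_n$ be nonempty sets that partition $V_G$. Define a graph $\mathcal N$ on $[n]=\{1,\dots,n\}$ by putting $a\to b$ when $a\ne b$ and $G|_{\nu_a\cup\nu_b}$ is directional with direction $\nu_a\to\nu_b$. The partition induces a *rigid directional cover* with *nerve* $\mathcal N$ if the following hold.

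- **Covering.** If $a\ne c$ and $G$ has an edge between $\nu_a$ and $\nu_c$, then $a\to c$ or $c\to a$.
- **Splitting.** If $a\to b$ and $a\to c$ with $b\neq c$, then $G$ has no edge from $\nu_b\cup\nu_c$ to $\nu_a$.

The quotient map $\pi:V_G\to[n]$ sends each vertex of $\nu_a$ to $a$.

The partition is *simply-added* if, for each $a$, every vertex outside $\nu_a$ sends edges to all of $\nu_a$ or to none of $\nu_a$.

### 4.2 Nerve theorems

For the rest of Section 4, $G$ has a rigid directional cover with components $\nu_1,\dots,\nu_n$, nerve $\mathcal N$ and quotient map $\pi$. The following are Theorems 4.7–4.9 of [1], where the last is derived from [3].

**Theorem 4.2 (DAG decomposition of the nerve).** Let $(\mathcal W,\mathcal T)$ be a nontrivial DAG decomposition of $\mathcal N$, and put $\omega=\pi^{-1}(\mathcal W)$ and $\tau=\pi^{-1}(\mathcal T)$. Then $G$ is directional with direction $\omega\to\tau$. Consequently $\operatorname{FP}(G)\subseteq\operatorname{FP}(G|_\tau)$, and $\pi(\sigma)\subseteq\mathcal T$ for every $\sigma\in\operatorname{FP}(G)$.

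Nontriviality is implicit in [1], because a direction $\omega\to\tau$ requires $\omega\neq\emptyset$. If $\mathcal W=\emptyset$, the two assertions about fixed points hold trivially.

**Theorem 4.3 (DAG nerve).** Suppose that $\mathcal N$ is a DAG. Let $\mathcal T$ be its set of sinks and $\mathcal W=[n]\setminus\mathcal T$. If $\mathcal W\ne\emptyset$, then $G$ is directional with direction $\pi^{-1}(\mathcal W)\to\pi^{-1}(\mathcal T)$. In all cases $\operatorname{FP}(\mathcal N)$ consists of the nonempty subsets of $\mathcal T$, and every $\sigma\in\operatorname{FP}(G)$ satisfies

1. $\pi(\sigma)\in\operatorname{FP}(\mathcal N)$;
2. $\sigma\cap\nu_a\in\operatorname{FP}(G|_{\nu_a})\cup\{\emptyset\}$ for $a\in\mathcal T$, and $\sigma\cap\nu_a=\emptyset$ for $a\in\mathcal W$.

**Theorem 4.4 (cycle nerve).** Suppose that $\mathcal N$ is a directed cycle. Then $\operatorname{FP}(\mathcal N)=\{[n]\}$, and every $\sigma\in\operatorname{FP}(G)$ satisfies

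1. $\pi(\sigma)=[n]$;
2. $\sigma\cap\nu_a\in\operatorname{FP}(G|_{\nu_a})$ for all $a$, provided that the partition is simply-added.

### 4.3 Proofs of nerve theorems

All three proofs rest on the following lemma, which assumes nothing about the shape of $\mathcal N$.

**Lemma 4.5 (relative sources in the nerve).** Let $\sigma\subseteq V_G$, and let $a$ be a relative source of $\pi(\sigma)$ in $\mathcal N$. Then $k>_\sigma j$ for some $j\in\sigma\cap\nu_a$ and $k\in V_G$.

*Proof.* Choose an edge $a\to b$ of $\mathcal N$, and put $\mu=\sigma\cap(\nu_a\cup\nu_b)$. Since $\mu$ meets $\nu_a$, directionality of the induced subgraph $G|_{\nu_a\cup\nu_b}$ gives $j\in\sigma\cap\nu_a$ and $k$ with $k>_\mu j$. By (3), it suffices to show that $j$ receives no edge from $\sigma\setminus\mu$.

Such an edge would go from $\nu_c$ to $\nu_a$ for some $c\in\pi(\sigma)\setminus\{a,b\}$. The covering condition then gives $c\to a$ or $a\to c$. The first is impossible because $a$ receives no edge from $\pi(\sigma)$. The second, together with $a\to b$, violates the splitting condition. ∎

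**Proof of Theorem 4.2.** Both $\omega$ and $\tau$ are nonempty. Let $\sigma$ meet $\omega$, and let $a$ be a source of the DAG $\mathcal N|_{\pi(\sigma)\cap\mathcal W}$. As $a\in\mathcal W$, it receives no edge from $\mathcal T$ and is not a sink of $\mathcal N$. So $a$ is a relative source of $\pi(\sigma)$, and Lemma 4.5 gives $k>_\sigma j$ with $j\in\sigma\cap\nu_a\subseteq\sigma\cap\omega$. Thus $G$ is directional, and the rest follows from (4). ∎

This completes the proof of the main theorem. For the other two, we record what Lemmas 2.2 and 4.5 give together.

**Corollary 4.6 (arbitrary nerve).** If $S=\pi(\sigma)$ for some $\sigma\in\operatorname{FP}(G)$, or if $S\in\operatorname{FP}(\mathcal N)$, then $S$ is nonempty and has no relative source. That is, each vertex of $S$ is a sink of $\mathcal N$ or receives an edge from $S$.

**Proof of Theorem 4.3.** The pair $(\mathcal W,\mathcal T)$ is a DAG decomposition, so Theorem 4.2 gives the directionality. As in its proof, every set that meets $\mathcal W$ has a relative source. Hence each set $S$ in Corollary 4.6 is a nonempty subset of $\mathcal T$.

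Conversely, let $S$ be a set of $m\ge1$ sinks. Let $x$ equal $t=\theta/(1+(m-1)(1+\delta))$ on $S$ and $0$ elsewhere. In the CTLN of $\mathcal N$, the vector $Wx+\theta\mathbf 1$ equals $t$ on $S$ and $-\delta t$ elsewhere, so $S\in\operatorname{FP}(\mathcal N)$. This determines $\operatorname{FP}(\mathcal N)$ and proves part 1.

For part 2, we already know that $\pi(\sigma)\subseteq\mathcal T$. Let $a\in\pi(\sigma)$. Two sinks are never adjacent, so by the covering condition no edge goes from $\sigma\setminus\nu_a$ to $\nu_a$. Now apply Lemma 2.3 with $\rho=\nu_a$. ∎

**Proof of Theorem 4.4.** A cycle has no sinks. Each set $S$ in Corollary 4.6 therefore contains the predecessor of each of its vertices, and so $S=[n]$. The constant vector with entries $\theta/(2-\varepsilon+(n-2)(1+\delta))$ is a fixed point for $\mathcal N$ with full support. This determines $\operatorname{FP}(\mathcal N)$ and proves part 1. Since $\sigma$ meets every component, part 2 is Lemma 2.3 with $\rho=\nu_a$. ∎

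## 5 Some extensions and applications

### 5.1 Other nerves

Corollary 4.6 also constrains networks whose nerve is not a cycle and has no nontrivial DAG decomposition.

**Example 5.1.** Let $\mathcal N$ consist of the cycles $1\to2\to3\to1$ and $4\to5\to6\to4$ together with the edge $3\to4$. Let $G$ have a rigid directional cover with this nerve, and let $S=\pi(\sigma)$ with $\sigma\in\operatorname{FP}(G)$. By Corollary 4.6, $S$ contains all of the first cycle or none of it. Also $6\in S$ forces $5\in S$, which forces $4\in S$, which forces $3\in S$ or $6\in S$. Of the 63 nonempty subsets of the nerve, only five remain as candidates for $S$:

$$123,\quad 456,\quad 1234,\quad 12345,\quad 123456.$$

### 5.2 Beyond directional covers

The proof of Theorem 4.2 uses one directional subgraph for each vertex of $\mathcal W$, and nothing about the edges inside $\tau$. It therefore works under weaker hypotheses.

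**Proposition 5.2.** Let $\nu_1,\dots,\nu_m,\tau$ be nonempty sets that partition $V_G$, with $m\ge1$. Suppose that for each $a\in[m]$ there is a set $\beta_a\subseteq V_G\setminus\nu_a$ such that

1. $G|_{\nu_a\cup\beta_a}$ is directional with direction $\nu_a\to\beta_a$, and
2. every edge that ends in $\nu_a$ starts in $\nu_1\cup\dots\cup\nu_a\cup\beta_a$.

Then $G$ is directional with direction $\nu_1\cup\dots\cup\nu_m\to\tau$.

*Proof.* Given $\sigma\not\subseteq\tau$, take the least $a$ such that $\sigma$ meets $\nu_a$, and put $\mu=\sigma\cap(\nu_a\cup\beta_a)$. Condition 1 gives $k>_\mu j$ with $j\in\sigma\cap\nu_a$. Condition 2 and the choice of $a$ give $\sigma\cap\operatorname{In}(j)=\mu\cap\operatorname{In}(j)$. So $k>_\sigma j$ by (3). ∎

## 6 Conclusion

The rule that a fixed point support has no relative source passes from a graph to the nerve of any rigid directional cover. In a DAG decomposition this rule excludes the acyclic part, and on a cycle it forces every component to be active. The statements about individual components then follow by rescaling. These arguments concern fixed points only, and they do not address the observation in [1] that trajectories also appear to follow the edges of the nerve.

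## References

Statement numbers for [1] refer to the arXiv version.

[1] D. Egas Santander, S. Ebli, A. Patania, N. Sanderson, F. Burtscher, K. Morrison and C. Curto. Nerve theorems for fixed points of neural networks. In *Research in Computational Topology 2*, Springer, 2022. arXiv:2102.11437.

[2] C. Curto, J. Geneson and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Computation* 31 (2019). arXiv:1804.00794.

[3] C. Parmelee, J. Londono Alvarez, C. Curto and K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM Journal on Applied Dynamical Systems* 21 (2022).

[4] C. Curto, C. Langdon and K. Morrison. Robust motifs of threshold-linear networks. arXiv:1902.10270, 2019.

[5] C. Curto. On graphical domination for threshold-linear networks with recurrent excitation and global inhibition. Preprint, 2025.

[6] K. Morrison, A. Degeratu, V. Itskov and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM Journal on Applied Dynamical Systems* 23 (2024).
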